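# LOCAL MINIMIZATION OF SEPARABLE CONCAVE KNAPSACK PROBLEMS WITH A LARGE FIXED NUMBER OF CONSTRAINTS IS PLS-COMPLETE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a sum of strictly concave, continuously differentiable functions of one variable over the unit cube cut by at most $m$ linear equations. For $m=1$, Moré and Vavasis find a strictly local minimizer in $O(n\log n)$ operations. We prove that for every fixed $m\ge 1906$ this task is PLS-complete, where the functions are piecewise quadratic and the data are rational numbers written in binary. It remains PLS-complete if one asks only for a Karush–Kuhn–Tucker vertex, or for a point at maximum-norm distance less than $1/2$ from a local minimizer. The proof replaces a growing system of equations by a fixed number of weighted sums, in such a way that every local minimizer still satisfies the whole system.

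## 1. Introduction

The subject of this paper is the concave knapsack problem with several constraints,

$$(CK)\qquad \min\Big\{f(u)=\sum_{j=1}^n f_j(u_j)\ \Big|\ Au=b,\ 0\le u\le 1\Big\},$$

where $A$ has at most $m$ rows and each $f_j$ is strictly concave and continuously differentiable. Global minimization is NP-hard already for $m=1$. Nevertheless, Moré and Vavasis [2] showed that for $m=1$ a strictly local minimizer can be found with $O(n\log n)$ operations and $O(\log n)$ evaluations. Vavasis [3] extended this to separable indefinite quadratics, again with one equation.

Marcotte and Wu [1] took up the case of general linear constraints. Their pivoting method reaches a strictly local minimizer, and their cutting plane method calls for such a point in every iteration. They prove finite termination, but no polynomial bound. This raises the question whether the efficiency found in [2] comes from separability, concavity and a bounded number of equations, or whether it is special to very small $m$.

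We show that these three properties together are not enough. **For every fixed $m\ge1906$, finding a local minimizer of $(CK)$ with explicitly given rational piecewise quadratic $f_j$ is PLS-complete** (Theorem 3.1). Here PLS is the class of polynomial local search problems [7]. Unless all of them can be solved in polynomial time, the theorem of Moré and Vavasis has no extension to every fixed number of equations, and no pivoting rule makes the method of [1] polynomial on these problems.

The closest hardness results concern indefinite quadratic programs. Ahmadi and Zhang [4] proved that finding a local minimizer over a polytope is NP-hard, and singled out [2] as an example of a tractable class. Fearnley, Goldberg, Hollender and Savani [6] proved that finding a Karush–Kuhn–Tucker (KKT) point on a box is CLS-complete. Kontogiannis, Pagourtzis and Panageas [5] showed that one negative eigenvalue is tractable, while two are hard in both senses.

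These objectives are neither concave nor separable, and the usual ways of removing such features are not available here. Diagonalizing a Hessian adds an equation for each variable. So does splitting a piecewise linear function of one variable into a concave part and linear parts. With concave costs and fixed $m$, all interaction between the variables, and all convexity, must pass through a bounded number of equations. We know of no earlier hardness result for local minimization under these restrictions.

Several ingredients of the proof are borrowed. We reduce from local max-cut of degree five [8], and use geometrically decreasing weights as in other PLS reductions [9]. The tables below are marginal formulations in the style of [12], and the function $g$ is a penalty form of a special ordered set [13]. Aggregation of equations is classical for integer variables [10], although integrality is not available to us. Inequality (13) is a null space property of the kind used in sparse recovery [11].

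Section 2 constructs a piecewise linear program with a fixed number of equations and determines its critical points. Section 3 passes to differentiable, strictly concave functions and proves the main theorem. Section 4 concludes.

## 2. Encoding Local Max-Cut with A Fixed Number of Equations

We start from the following result [8, Theorem 2]. Given a graph of maximum degree five with positive integer edge weights, it is PLS-complete to find a *locally optimal cut*, that is, a cut whose weight cannot be increased by moving one node.

**Assumption 1** *The graph has nodes $1,\dots,N$, maximum degree at most five, and integer weights $1\le w_{jk}\le\bar w$.*

**Assumption 2** *$N$ exceeds a sufficiently large absolute constant.*

Assumption 2 is met by adding isolated nodes. All constants in $O(\cdot)$, and the constant $C$, are absolute.

**Notations:** $S_j$ consists of the node $j$ and its neighbours, so $|S_j|\le6$. For $\xi\in[0,1]^N$ put

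$$\Phi_j(\xi)=\xi_j-\sum_{k\in S_j\setminus\{j\}}w_{jk}(\xi_j+\xi_k-2\xi_j\xi_k),\qquad \Phi=\sum_j\Phi_j,\qquad \Delta_j=\frac{\partial\Phi}{\partial\xi_j}.$$

The function $\Phi$ is affine in each variable, and $\Delta_j$ depends only on the neighbours of $j$. On $\{0,1\}^N$, $\Phi$ equals $\sum_j\xi_j$ minus twice the weight of the cut, and $\Delta_j$ is an odd integer. A node is *unhappy* if moving it lowers $\Phi$. A cut without unhappy nodes is locally optimal.

The numbers $0,1,2,3$ are called *letters*, and the letter $l$ stands for the value $\xi_j=l/3$. For $x\in[0,1]^3$ let

$$(\lambda_0,\lambda_1,\lambda_2,\lambda_3)(x)=(1-x_1,\ x_1-x_2,\ x_2-x_3,\ x_3).$$

If $x_1\ge x_2\ge x_3$, this is a probability vector on the letters with mean $x_1+x_2+x_3$. The points $(0,0,0)$ and $(1,1,1)$ are *at rest*; they correspond to the letters $0$ and $3$. The parameters are

$$\rho=N^{-4},\qquad q_B=\rho^{2B}\ \ (1\le B\le2N),\qquad \nu=4^{-N-3},\qquad \mu=\rho q_{2N}/\bar w,\qquad \epsilon=\rho\mu\nu .$$

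**Construction I**

*Step 1 (blocks).* For each node $i$, block $i$ is the *site* $x_i\in[0,1]^3$. For each node $j$, block $N+j$ is the *table* $z_j$, with one variable $z_{j\alpha}\in[0,1]$ for each $\alpha\in\{0,1,2,3\}^{S_j}$.

*Step 2 (the head).* There is a variable $y_p\in[0,1]$ for each of the following *positions* $p$, where $0\le h\le N$ and $1\le i\le N$.

| $p$ | $\theta_p$ | $X_p$ | $a(p)=(a_1(p),a_2(p))$ |
|---|---|---|---|
| station $(h,\pm)$ | $h\pm\epsilon$ | at rest | $(0,0)$ |
| gate $(i,1,\pm)$ | $i-\frac12$ | $(\frac12\pm\epsilon,0,0)$ | $(\frac12\pm\epsilon,\ 0)$ |
| gate $(i,2,\pm)$ | $i-\frac12$ | $(1,\frac12\pm\epsilon,0)$ | $(\frac12\mp\epsilon,\ \frac12\pm\epsilon)$ |
| gate $(i,3,\pm)$ | $i-\frac12$ | $(1,1,\frac12\pm\epsilon)$ | $(0,\ \frac12\mp\epsilon)$ |

Thus $a(p)=(\lambda_1,\lambda_2)(X_p)$. Let $a^i(y)$ be the sum of $y_pa(p)$ over the six gates of $i$. Let $Y_i^\pm$ be the mass of $y$ on the gates of $i$ with sign $\pm$, and put $Y_i=Y_i^++Y_i^-$.

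*Step 3 (residuals).* Define

$$r_i=(\lambda_1,\lambda_2)(x_i)-a^i(y),\qquad r_{N+j}=\Big(\sum_{\alpha:\,\alpha_k=l}z_{j\alpha}-\lambda_l(x_k)\Big)_{k\in S_j,\ 0\le l\le3}. \tag{1}$$

A site residual $(t_1,t_2)$ has the norm $\max\{|t_1|,|t_2|,|t_1+t_2|\}$. A table residual is padded with zero rows to a $6\times4$ array, and its norm is the largest $\ell_1$ norm of a row. In (3) below, site residuals are also padded with zeros to this size.

*Step 4 (equations).* The sites form one class. Divide the tables into at most 26 further classes, so that tables $j\ne j'$ of one class have $S_j\cap S_{j'}=\emptyset$. Greedy colouring does this, since $S_j$ meets at most 25 other sets. Impose

$$\sum_py_p=1, \tag{2}$$

$$\sum_{B=1}^{2N}\rho^Br_B=0, \tag{3}$$

$$\sum_{B\in\mathcal C}B^e\,q_Br_B=0\qquad\text{for each class }\mathcal C\text{ and }e=0,1,2. \tag{4}$$

These are at most $1+24+3\cdot2+26\cdot3\cdot24=1903$ scalar equations. Let $Q$ be the polytope of points $v=(x,z,y)$ that satisfy them and the bounds.

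*Step 5 (objective).* Let $U_j$ be the set of $\alpha\in\{0,3\}^{S_j}$ such that $j$ is unhappy at $\alpha/3$. Define the linear forms

$$\theta=\sum_p\theta_py_p,\qquad D=\sum_j\sum_{\alpha:\,\alpha_j\in\{1,2\}}\operatorname{sign}\Delta_j(\alpha/3)\,z_{j\alpha}+\frac14\sum_i(Y_i^+-Y_i^-),$$

$$H=\sum_{h=0}^N4^h\big(2y_{(h,-)}+3y_{(h,+)}\big)-\sum_j4^j\sum_{\alpha\in U_j}z_{j\alpha}.$$

Put $g(\theta)=-\sum_{h=1}^{N-1}\max\{\theta-h,0\}$ and

$$\Psi=12\sum_{j,\alpha}\Phi_j(\alpha/3)z_{j\alpha}+|D|-\sum_i\big(a^i_1(y)+a^i_2(y)\big)+\nu|H|. \tag{5}$$

The objective is

$$F=\sum_Bq_B\sum_{u\in B}\min\{u,1-u\}-\sum_i\Big(\frac{q_i}2+\sum_{j\in S_i}q_{N+j}\Big)Y_i+g(\theta)-\sum_pg(\theta_p)y_p+\mu\Psi, \tag{6}$$

where $u\in B$ runs over the variables of block $B$.

**Remark** We would like to impose $r_B=0$ for every $B$, but this takes a number of equations proportional to $N$. Equations (3) and (4) are much weaker, and the main work is to recover $r_B=0$ from local optimality. A node is moved by taking its site through its three gates. At a gate, the second sum in (6) refunds the concave costs up to $O(\epsilon)$, so the small term $\mu\Psi$ determines the direction of motion. Each position has two copies, placed on opposite sides of a breakpoint. This is what later allows the breakpoints to be smoothed.

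The function $g$ is affine on each of the intervals $I_1=(-\infty,1]$, $I_i=[i-1,i]$ for $1<i<N$, and $I_N=[N-1,\infty)$. Let $g_i$ be the affine function that agrees with it on $I_i$.

**Definition 2.1** *A pattern of $v\in Q$ consists of an index $i$ with $\theta\in I_i$ and a bit $\sigma(u)$ for each block variable $u$. We require $\sigma(u)=0$ if $u<\frac12$, $\sigma(u)=1$ if $u>\frac12$, and equal bits for variables of one site that have equal values. Let $L$ be obtained from $F$ by replacing $\min\{u,1-u\}$ with $|u-\sigma(u)|$ and $g(\theta)$ with $g_i(\theta)$. The point $v$ is critical if it minimizes $L$ over $Q$ for one of its patterns.*

Each $|u-\sigma(u)|$ is affine on $[0,1]$, so $L$ is convex.

For the rest of this section, fix a critical point $v$ and such a pattern. Site $i$ and the tables $j\in S_i$ are called *active*. The sets $S_j$ of the active tables all contain $i$, so each class has at most one active block.

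Let $T$ consist of the stations $(i-1,\pm)$ and $(i,\pm)$ and the six gates of $i$. The terms of $L$ that come from $g$ equal $\sum_pe_py_p$, where $e_p=g_i(\theta_p)-g(\theta_p)$. Directly from the definition of $g$,

$$0\le e_p\le\epsilon\ \ (p\in T),\qquad e_{(i,-)}=0,\qquad e_p\ge\tfrac12\ \ (p\notin T). \tag{7}$$

Let $\delta_0$ be the mass of $y$ outside $T$, and let $y'$ be obtained by moving this mass to $(i,-)$. We now build a point $v^*$ with which $v$ will be compared, starting with the active site.

**Lemma 2.1** *Let $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ be the bits of site $i$, and put*

$$\varphi(x,y)=\sum_{s=1}^3|x_s-\sigma_s|-\tfrac12Y_i(y),\qquad r_i'=(\lambda_1,\lambda_2)(x_i)-a^i(y').$$

*There are a subset of $T$, whose members are called tight, a probability vector $y^*$ supported on it, and a nonincreasing $x_i^*\in[0,1]^3$ with $(\lambda_1,\lambda_2)(x_i^*)=a^i(y^*)$, such that*

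$$G_i=\varphi(x_i,y')-\varphi(x_i^*,y^*),\qquad \delta_i=\|x_i-x_i^*\|_1+\|y'-y^*\|_1$$

*satisfy*

$$G_i\ge-\|r_i'\|-\epsilon\delta_i,\qquad \delta_i\le C\big(G_i+3\|r_i'\|\big). \tag{8}$$

*Suppose moreover that $\sigma$ consists of $l$ ones followed by $3-l$ zeros. Then the tight positions are the gates numbered $l$ and $l+1$, where the numbers $0$ and $4$ stand for the four stations in $T$. With $X_p=\sigma$ at a station, we have $x_i^*=\sum_py_p^*X_p$. The value of $\varphi$ at $x=X_p$, $y_p=1$ is the same for all tight $p$, up to $O(\epsilon)$.*

*Proof.* The statement is invariant under the reflection $x_s\mapsto1-x_{4-s}$, $\sigma_s\mapsto1-\sigma_{4-s}$, $(i,d,\pm)\mapsto(i,4-d,\mp)$. So assume that at least two of the bits are zero.

Write $x=x_i$ and $r_i'=(t_1,t_2)$. Let $\chi_p=1$ for a gate and $\chi_p=0$ for a station. Put $X(y)=(a_1^i+a_2^i,\ a_2^i,\ 0)(y)$, so that

$$x=X(y')+x_3(1,1,1)+(t_1+t_2,\ t_2,\ 0). \tag{9}$$

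In each case below, $y^*$ is obtained by moving the mass $w$ that $y'$ has on non-tight positions to one tight position, and $x_i^*=X(y^*)$. By (9), $\delta_i=O(x_3+w+\|r_i'\|)$.

*Case 1: $\sigma_1=\sigma_2=0$.* Here

$$\varphi(x,y')=\sigma_3+(t_1+t_2)+x_2+2(1-\sigma_3)x_3+\sum_py_p'c_p,\qquad c_p=a_1(p)+a_2(p)-\tfrac12\chi_p.$$

On the stations and on gates $1,2,3$, the numbers $c_p$ are $0,\ \pm\epsilon,\ \frac12,\ \mp\epsilon$. Call the stations and the two gates numbered 1 tight, and move the remaining mass to a station. Then the last two entries of $x_i^*$ vanish, and

$$G_i\ge x_2-\|r_i'\|-\epsilon w.$$

This gives the first inequality of (8). By (9), $x_2\ge x_3+(\frac12-\epsilon)w-\|r_i'\|$. Hence $G_i\ge x_3+w/4-2\|r_i'\|$, which gives the second.

*Case 2: $\sigma=100$ or $\sigma=010$.* With $s=1-2\sigma_1$,

$$\varphi(x,y')=1+st_1+x_3+\sum_py_p'c_p,\qquad c_p=s\,a_1(p)-\tfrac12\chi_p.$$

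Up to $\epsilon$, the values of $c_p$ on the stations and on gates $1,2,3$ are $0,-1,-1,-\frac12$ for $\sigma=100$, and $0,0,0,-\frac12$ for $\sigma=010$. Call gates 1 and 2 tight in the first case, and gate 3 in the second. Then $G_i\ge x_3+w/4-\|r_i'\|$, and (8) follows.

The last assertions are read off from the cases $000$ and $100$ and their reflections. ∎

For $k\ne i$, let $x_k^*$ be the point at rest that agrees with the majority of the bits of site $k$. Put

$$z_{j\alpha}^*=\prod_{k\in S_j}\lambda_{\alpha_k}(x_k^*).$$

All residuals vanish at $v^*=(x^*,z^*,y^*)$, so $v^*\in Q$. For each block $B\ne i$ define

$$\delta_B=\sum_{u\in B}|u-u^*|,\qquad G_B=\sum_{u\in B}\big(|u-\sigma(u)|-|u^*-\sigma(u)|\big).$$

For a site $k\ne i$, let $r_k'=(\lambda_1,\lambda_2)(x_k)$. For a table, let $r'_{N+j}$ be the residual (1) with $x^*$ in place of $x$.

**Lemma 2.2** *Every table $B$ satisfies $\delta_B\le13\|r_B'\|$. If $B\ne i$ is a block with $\|r_B'\|<1/26$, then*

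$$G_B\ge\max\{\|r_B'\|,\ \delta_B/12\}\quad\text{if $B$ is inactive},\qquad G_B\ge-\|r_B'\|\quad\text{if $B$ is active}. \tag{10}$$

*Proof.* Let $B=N+j$ be a table. Call $\alpha$ *regular* if $\alpha_k$ is the letter of $x_k^*$ for every $k\in S_j\setminus\{i\}$. Let $M$ be the sum of $z_{j\alpha}$ over the other $\alpha$, on which $z_j^*$ vanishes. Each of these $\alpha$ contributes to an entry of $r_B'$ whose $\lambda$-term is zero. There are at most six rows, so $M\le6\|r_B'\|$.

An active table has four regular $\alpha$, one for each entry in row $i$ of $r_B'$. An inactive table has just one. Using row $i$ in the first case, and the sum of any row $k\in S_j$ in the second, we get

$$\sum_{\alpha\text{ regular}}|z_{j\alpha}-z^*_{j\alpha}|\le\|r_B'\|+M.$$

Thus $\delta_B\le\|r_B'\|+2M\le13\|r_B'\|$.

If $\|r_B'\|<1/26$, then $\delta_B<1/2$. Hence $\sigma(z_{j\alpha})=z^*_{j\alpha}$ whenever $z^*_{j\alpha}\in\{0,1\}$. For an inactive table this gives $G_B=\delta_B\ge\|r_B'\|$. For an active table it gives $G_B\ge M-(\|r_B'\|+M)=-\|r_B'\|$.

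Now let $B$ be an inactive site. By reflection, assume $x_B^*=0$. The norm $\|r_B'\|$ is the difference between the largest and the smallest entry of $x_B$. If all three bits are zero, then $G_B=\delta_B\ge\|r_B'\|$. Otherwise exactly one bit is one, and all three entries lie within $1/26$ of $1/2$. Then $G_B\ge\frac12-\frac3{26}>\frac14$, while $\delta_B\le3$. ∎

**Lemma 2.3** *We have $v=v^*$. In particular, all residuals vanish at $v$.*

*Proof.* We show that

$$\Lambda=\delta_0+\sum_Bq_B\delta_B$$

is zero.

*The two kinds of residuals are close.* The quantities $\delta_B$ and $\|r_B\|$ are $O(1)$, and $|G_B|$ and $\|r_B'\|$ are $O(\delta_B)$. For a site, $\|r_B-r_B'\|=O(\delta_0)$ and $q_B\le\rho^2$. For the table $B=N+j$, this difference is $O(\sum_{k\in S_j}\delta_k)$, and $q_B\le\rho^2q_k$ for every site $k$. Therefore

$$q_B\|r_B-r_B'\|=O(\rho\Lambda),\qquad \sum_Bq_B\|r_B\|=O(\Lambda). \tag{11}$$

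*Blocks with a large residual have negligible weight.* Solve (3) for its $B$th term and multiply by $\rho^B$. For $B'<B$ we have $\rho^{B+B'}\le\rho q_{B'}$. The terms with $B'>B$ contribute $O(\rho q_B)$ in total. By (11),

$$q_B\|r_B'\|=O(\rho\Lambda)+O(\rho q_B). \tag{12}$$

So $\|r_B'\|\ge1/26$ implies $q_B=O(\rho\Lambda)$. Consequently, after multiplication by $q_B$, the inequalities (10) hold for *every* $B\ne i$, with an error $O(\rho\Lambda)$.

*Inactive residuals dominate active ones.* Let $R_0$ and $R_1$ be the sums of $q_B\|r_B'\|$ over the inactive and the active blocks respectively. Put $\gamma=1/(4N^2)$. If $B_0$ is the active block of a class $\mathcal C$, then (4) implies

$$\sum_{B\in\mathcal C}\big(1-\gamma(B-B_0)^2\big)q_Br_B=0.$$

The coefficient in parentheses equals 1 at $B_0$ and lies in $[0,1-\gamma]$ elsewhere. Apply the triangle inequality, sum over the classes that contain an active block, and use (11). This gives

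$$R_1\le(1-\gamma)R_0+O(N\rho\Lambda). \tag{13}$$

*Comparison of objective values.* Consider $L(v)-L(v^*)$. By (7), the terms from $g$ contribute at least $\delta_0/2-\epsilon\delta_i$. The part of the second sum in (6) that is not included in $q_iG_i$ contributes $O(\rho^2\delta_0+q_{N+1}\delta_i)$. The term $\mu\Psi$ contributes $O(\mu\bar w)(\delta_0+\sum_B\delta_B)$. By the choice of parameters, all three errors are $O(\rho\Lambda)$. Since $v$ minimizes $L$,

$$0\ge L(v)-L(v^*)\ge\frac{\delta_0}2+\sum_Bq_BG_B-O(\rho\Lambda). \tag{14}$$

Insert the bounds in terms of residuals from (8) and (10), and then use (13):

$$0\ge\frac{\delta_0}2+R_0-R_1-O(N\rho\Lambda)\ge\frac{\delta_0}2+\gamma R_0-O(N\rho\Lambda).$$

Together with (13), this shows that

$$\delta_0+R_0+R_1=O(N^3\rho\Lambda)=O(\Lambda/N).$$

Now use (14) again. This time take the bound $\delta_B/12$ for the inactive blocks, the second inequality of (8) for site $i$, and (10) for the active tables. We obtain

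$$\frac1{12}\sum_{B\text{ inactive}}q_B\delta_B+\frac{q_i\delta_i}C\le3R_1+O(N\rho\Lambda)=O(\Lambda/N).$$

By Lemma 2.2, the active tables contribute at most $13R_1$ to $\Lambda$. Adding up gives $\Lambda=O(\Lambda/N)$, and Assumption 2 forces $\Lambda=0$. ∎

Thus all sites other than $i$ are at rest, and $x_i$ is nonincreasing. By Definition 2.1, the bits of site $i$ consist of $l$ ones followed by $3-l$ zeros, for some $l$.

For each tight $p$, let $v^p\in Q$ be the point with $y_p=1$, $x_i=X_p$, the other sites as in $v$, and the tables given by the product formula. The tables depend affinely on $x_i$, so Lemma 2.1 gives $v=\sum_py_pv^p$. On the convex hull of the $v^p$, put

$$\xi_k=(x_{k1}+x_{k2}+x_{k3})/3,\qquad s=\operatorname{sign}\Delta_i(\xi)\in\{-1,1\}.$$

The sign $s$ is constant there. The first sum in (5) equals $12\Phi(\xi)$. Also

$$D=s(a_1^i+a_2^i)+\tfrac14(Y_i^+-Y_i^-),\qquad a_1^i+a_2^i\ge\tfrac14Y_i.$$

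Hence, on this convex hull,

$$L=L_0+\mu\Big(12\Phi(\xi)+\frac s4(Y_i^+-Y_i^-)+\nu|H|\Big), \tag{15}$$

where $L_0=L-\mu\Psi$ is affine. The values of $H$ at two points $v^p$ differ by at most $5\cdot4^N$. So moving mass between tight positions changes $\nu|H|$ by at most $1/8$ per unit moved.

**Lemma 2.4** *The vector $y$ is supported on the four stations in $T$, site $i$ is at rest, and node $i$ is not unhappy.*

*Proof.* Suppose $\Delta_i\le-1$, so that $s=-1$. The case $\Delta_i\ge1$ is its mirror image under the reflection used in Lemma 2.1. All changes below are per unit of mass moved.

Moving mass from a tight gate $(i,d,-)$ to $(i,d,+)$ changes $L_0$ by $O(\epsilon)$ and does not increase $\Phi$. By (15), $L$ changes by at most

$$O(\epsilon)+\mu\big(-\tfrac12+\tfrac18\big)<0.$$

So $y$ has no mass on gates with sign $-$.

If $l\ge1$, call $(i,l,+)$ the *rear* position. If $l=0$, each station in $T$ is a rear position. The *front* position is $(i,l+1,-)$ if $l\le2$, and a station in $T$ if $l=3$. Suppose a rear position has positive mass, and move it to the front.

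We claim that $L_0$ increases by at most $O(\epsilon)$. For the terms from $g$ this follows from (7), and for $q_i\varphi$ from Lemma 2.1. It remains to check the expression

$$\sum_\alpha|z_{j\alpha}-\sigma(z_{j\alpha})|-Y_i$$

for each active table. Only its four regular variables change, and they are equal to $\lambda_0(x_i),\dots,\lambda_3(x_i)$.

- If $l=0$, two of these variables change by $\frac12-\epsilon$ each, and $Y_i$ increases by 1. The expression does not increase.
- If $l=1$ or $l=2$, an amount $\frac12-\epsilon$ passes from $\lambda_{l-1}$ to $\lambda_{l+1}$, and $Y_i$ is unchanged. At $v$ we have $\lambda_{l-1}\le\frac12-\epsilon$, because $(i,l,-)$ carries no mass. So the bit of this variable is zero, and the expression does not increase.
- If $l=3$, an amount $\frac12-\epsilon$ passes from $\lambda_2$ to $\lambda_3$, and $Y_i$ decreases by 1. At $v$ we have $\lambda_2<\frac12<\lambda_3$, so their bits are 0 and 1. The expression increases by $2\epsilon$.

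This proves the claim. The move also increases $\xi_i$ by at least $\frac16-\frac\epsilon3$. By (15), $L$ changes by at most

$$O(\epsilon)+\mu\big(-2+4\epsilon+\tfrac12+\tfrac18\big)<0,$$

which is impossible. So no rear position carries mass.

If $l\le2$, all the mass is then on $(i,l+1,+)$. This gives $x_{i,l+1}=\frac12+\epsilon$, although the bit of this variable is zero. Hence $l=3$, all the mass is on stations, and $x_i=(1,1,1)$. Since $\Delta_i<0$, node $i$ is not unhappy. ∎

**Theorem 2.1** *Under Assumptions 1 and 2, the polytope $Q$ is nonempty. At every critical point all sites are at rest, and $\xi=(x_{11},\dots,x_{N1})$ is a locally optimal cut.*

*Proof.* To obtain a point of $Q$, put all sites at rest, use the product formula for the tables, and place the head at a station.

At the critical point $v$, Lemmas 2.3 and 2.4 show that all sites are at rest and that $y$ is supported on the four stations in $T$, which are tight. On the convex hull of the corresponding points $v^p$,

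$$H=\sum_p\eta_py_p-W,\qquad W=\sum_{j\text{ unhappy}}4^j.$$

Here $\eta_p$ takes the values

$$2\cdot4^{i-1}<3\cdot4^{i-1}<2\cdot4^i<3\cdot4^i$$

at $(i-1,-)$, $(i-1,+)$, $(i,-)$, $(i,+)$. Up to a constant, $L$ equals $\sum_pe_py_p+\mu\nu|H|$ there, with $0\le e_p\le\epsilon<\mu\nu$.

Suppose some node is unhappy, and let $j$ be the largest one. Then $j\ne i$ and $4^j\le W<\frac43\,4^j$.

If $j>i$, then $H<0$ throughout this convex hull. The unique minimizer of $L$ on it has all its mass at $(i,+)$. Then $\theta=i+\epsilon\notin I_i$, since $i<N$.

If $j<i$, then $H>0$ throughout, and all the mass is at $(i-1,-)$. Then $\theta=i-1-\epsilon\notin I_i$, since $i>1$.

Both cases contradict Definition 2.1. Hence no node is unhappy. ∎

## 3. Complexity of The Strictly Local Minimizer

We return to $(CK)$. An instance consists of rational $A$ and $b$ with a nonempty feasible set, and of strictly concave, continuously differentiable, piecewise quadratic functions $f_j$. Their breakpoints and coefficients are rational and listed explicitly, and all numbers are written in binary. We use the standard fact that vertices of a rational polytope have encoding length polynomial in that of its description [14].

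**Definition 3.1** *A KKT vertex is a vertex $v$ such that $\nabla f(v)(u-v)\ge0$ for every feasible $u$.*

The next lemma is the argument of [1, Section 2], stated in terms of complexity.

**Lemma 3.1** *Every local minimizer of $(CK)$ is a strictly local minimizer and a KKT vertex. Finding one is a problem in PLS.*

*Proof.* Suppose a feasible $u\ne v$ has $\nabla f(v)(u-v)\le0$. Strict concavity then gives $f<f(v)$ on the segment $(v,u]$. So a local minimizer $v$ is the unique minimizer of $\nabla f(v)u$ over the feasible set, and hence a KKT vertex. Conversely, a feasible point with this uniqueness property is a strictly local minimizer [1, Lemma 2.3].

Given a vertex $v$, polynomially many linear programs either verify uniqueness or produce a vertex $u\ne v$ with $\nabla f(v)(u-v)\le0$. Take this $u$ as the improving neighbour of $v$. An initial vertex is also found by linear programming. The values of $f$ at vertices are rationals of polynomial length. Multiplying them by a suitable power of two and rounding gives integer costs that preserve strict inequalities. ∎

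**Lemma 3.2** *From a graph satisfying Assumptions 1 and 2, one can compute in polynomial time an instance of $(CK)$ with at most 1906 equations such that the $(x,z,y)$-part of every KKT vertex is a critical point of Construction I. All but one of the functions $f_j$ have at most three pieces.*

*Proof.* Introduce a variable $\theta\in[-1,N+1]$ together with its defining equation. Introduce $D^\pm,H^\pm\in[0,4^{N+8}]$ together with the equations

$$D^+-D^-=D,\qquad H^+-H^-=H.$$

The upper bound exceeds all possible values of $|D|$ and $|H|$. In (5), replace $|D|$ by $D^++D^-$ and $|H|$ by $H^++H^-$.

We obtain a polytope $P$, given by bounds and at most 1906 equations, and an objective $\sum_jF_j(u_j)$. Each $F_j$ is concave and piecewise linear, and is defined on the whole line by its formula. Only the function of $\theta$ has more than one breakpoint. There are $n=O(N)$ variables, and every number has $O(N\log N+\log\bar w)$ bits.

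For a vertex $v$ of $P$, let $c(v)$ be the vector of left derivatives of the $F_j$ at $v$. It determines a pattern: set $\sigma(u)=1$ exactly when $u>\frac12$, and use the piece of $g$ immediately to the left of $\theta$. If $v$ minimizes $c(v)u$ over $P$, then $D^++D^-=|D|$ and $H^++H^-=|H|$ at $v$, and its $(x,z,y)$-part is critical.

By the bound on the length of vertices, we can compute $\beta_0>0$ of polynomial length with two properties.

- A coordinate $v_j$ of a vertex and a breakpoint of $F_j$ are either equal or at least $\beta_0$ apart.
- For vertices $v$ and $v'$, the number $c(v)(v'-v)$ is either zero or at least $\beta_0$ in absolute value.

Let $K\ge1$ bound the absolute values of all coordinates in $P$, and put $\beta=\beta_0/(8nK^2)$. Define

$$f_j(t)=\frac1\beta\int_{t-\beta}^tF_j(\tau)\,d\tau-\beta t^2. \tag{16}$$

These functions are strictly concave, continuously differentiable and piecewise quadratic, with the stated number of pieces. By the first property, $\nabla f(v)=c(v)-2\beta v^{T}$ at every vertex $v$.

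Suppose $v$ does not minimize $c(v)u$ over $P$. By the second property, some vertex $v'$ satisfies

$$\nabla f(v)(v'-v)\le-\beta_0+4\beta nK^2<0,$$

so $v$ is not a KKT vertex. Finally, rescale the five added variables to $[0,1]$. This preserves vertices and the KKT condition. ∎

**Theorem 3.1** *Fix any $m\ge1906$. For instances of $(CK)$ with at most $m$ equations, encoded as above, each of the following problems is PLS-complete:*

*(i) find a local minimizer, or equivalently a strictly local minimizer;*

*(ii) find a KKT vertex;*

*(iii) find a rational point at maximum-norm distance less than $1/2$ from some local minimizer.*

*Proof.* By Lemma 3.1, problem (i) is in PLS, and each of its solutions also solves (ii) and (iii).

For hardness, take a weighted graph of maximum degree five and form the instance of Lemma 3.2. By Theorem 2.1, at every KKT vertex the coordinates $x_{11},\dots,x_{N1}$ are binary and describe a locally optimal cut. In particular this holds at every local minimizer. From a solution of (iii), these coordinates are recovered by rounding. Thus local max-cut of degree five reduces to each of the three problems, and the result follows from [8]. ∎

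**Remark** i) The unsmoothed program in Lemma 3.2 is hard as well. For any pattern, the linearization majorizes the objective and agrees with it at the given point, so every local minimizer is critical. Hence finding a local minimizer is PLS-hard for separable *concave* piecewise linear costs with bounds and at most 1906 equations.

ii) The upper bounds on the variables are essential. A polytope $\{u\ge0\mid Au=b\}$ with $m$ equations has $O(n^m)$ vertices, which can be listed when $m$ is fixed.

## 4. Conclusions

For general separable concave costs, local minimization is easy with one knapsack equation, and as hard as any problem in PLS with a sufficiently large fixed number of them. The hard instances are differentiable and strictly concave. The difficulty lies in finding any local minimizer at all, so it affects every algorithm, whether or not it is a descent method. In particular, the finite termination theorem of [1] cannot be strengthened to polynomial running time on this class unless all of PLS is solvable in polynomial time.

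We have not optimized the constant 1906, and the proof does not decide the cases $2\le m<1906$. The reduction uses coefficients of exponentially different sizes and functions that bend over exponentially short intervals. It therefore makes no claim about data written in unary, or about objectives in which every $f_j$ is a single quadratic.

## References

[1] P. Marcotte and S.-Q. Wu, Finding the strictly local and ε-global minimizers of concave minimization with linear constraints, *Journal of Computational Mathematics*, **15** (1997), 327–334.

[2] J.J. Moré and S.A. Vavasis, On the solution of concave knapsack problems, *Mathematical Programming*, **49** (1991), 397–411.

[3] S.A. Vavasis, Local minima for indefinite quadratic knapsack problems, *Mathematical Programming*, **54** (1992), 127–153.

[4] A.A. Ahmadi and J. Zhang, On the complexity of finding a local minimizer of a quadratic function over a polytope, *Mathematical Programming*, **195** (2022), 783–792.

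[5] A. Kontogiannis, A. Pagourtzis and I. Panageas, The computational landscape of constrained cubic regularization and quadratic programming, arXiv:2612.28880, 2026.

[6] J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani, The complexity of computing KKT solutions of quadratic programs, *Proceedings of STOC*, 2024.

[7] D.S. Johnson, C.H. Papadimitriou and M. Yannakakis, How easy is local search?, *Journal of Computer and System Sciences*, **37** (1988), 79–100.

[8] R. Elsässer and T. Tscheuschner, Settling the complexity of local max-cut (almost) completely, *Proceedings of ICALP*, 2011; arXiv:1004.5329.

[9] A.A. Schäffer and M. Yannakakis, Simple local search problems that are hard to solve, *SIAM Journal on Computing*, **20** (1991), 56–87.

[10] G.H. Bradley, Transformation of integer programs to knapsack problems, *Discrete Mathematics*, **1** (1971), 29–45.

[11] A. Cohen, W. Dahmen and R. DeVore, Compressed sensing and best $k$-term approximation, *Journal of the American Mathematical Society*, **22** (2009), 211–231.

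[12] H.D. Sherali and W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM Journal on Discrete Mathematics*, **3** (1990), 411–430.

[13] E.M.L. Beale and J.A. Tomlin, Special facilities in a general mathematical programming system for non-convex problems using ordered sets of variables, *Proceedings of the Fifth International Conference on Operational Research*, 1970, 447–454.

[14] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.
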